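\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Batch}{\mathsf{Batch}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\Improve}{\mathsf{Improve}}

\title{Noise-Tolerant Active Learning in Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopkins, Kane, Lovett, and Moshkovitz proved that a class with a \emph{lossless compression scheme} for a set of enriched queries can be reliably learned with $O(\log(1/\eps))$ queries and constant memory, provided every answer is correct. They asked whether bounded memory learning survives even random classification noise on comparisons. We extend their theorem to Massart noise at every rate $1/2-\lambda<1/2$. Our learner uses memory independent of $\eps$, $\delta$, and $\lambda$, draws $\tilde O(1/\eps)$ points for fixed $\delta$ and $\lambda$, and makes $O(\lambda^{-2}(\log(1/\eps)\log^{(m)}(1/\eps)+\log(1/\delta)))$ queries in expectation. Here $\log^{(m)}$ is any fixed iterate of the logarithm, and apart from this factor the query bound is optimal. If a question may be repeated, lossless compression is the only hypothesis. If errors are persistent, we show that lossless compression alone does not suffice, and that it does once the answers have finite VC dimension. The key step is a constant memory procedure which, using only unlabeled data, replaces a point by a new one that almost always has the same answer. The results apply to axis-aligned rectangles, decision trees, and halfspaces in two dimensions.
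\end{abstract}

\section{Introduction}\label{sec:intro}
An active learner tries to save the time of a human expert by choosing which examples to ask about. With label queries alone the savings are often negligible, even for halfspaces in the plane \cite{dasgupta}. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{klmz} showed that \emph{enriched queries}, such as comparisons between two examples, can make the savings exponential. Their algorithm holds a large pool of data. Hopkins, Kane, Lovett, and Moshkovitz (HKLM) \cite{hklm} then identified a condition, lossless sample compression, under which a learner can read a stream, remember only a constant number of examples, and ask just as few questions.

Experts make mistakes, however, and a learner with little memory is badly placed to recover from them. A single wrong answer can lead it to discard the one example that certified most of what it knew, and it has no history to which it can return. Matters are worse when mistakes are \emph{persistent}, so that repeating a question only repeats the error. The known remedies for persistent noise approximately sort a large sample \cite{mahajan} or partition the space into many cells \cite{hy}, and neither object fits in constant memory. HKLM accordingly left open whether bounded memory active learning is possible under noise, even for comparisons with random classification noise \cite[Section 5.2]{hklm}.

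In this work we answer their question in the affirmative. We do so for general enriched queries, for the more demanding Massart noise model, and for persistent errors. With high probability our learners keep the strong guarantee of the noiseless theory: the output may abstain on a small part of the space, but it mislabels no point at all.

\subsection{Main Results}
We first recall the theorem that we strengthen. Informally, a class has a lossless compression scheme (LCS) of size $k$ if every sample contains $k$ points whose queries infer all the labels inferred by the whole sample. HKLM \cite[Theorem 3.5]{hklm} prove that, given correct answers, such a class can be learned to coverage $1-\eps$ and confidence $1-\delta$ with $O_k(\log(1/(\eps\delta)))$ queries, $O_k(1)$ memory, and $\tilde O_k(1/\eps)$ unlabeled points. Throughout this overview, $O_k$ hides dependence on $k$ and the query set, and $\tilde O$ hides polylogarithmic factors in $1/\eps$ and $1/\delta$.

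Now suppose that each reply is correct only with probability at least $1/2+\lambda$. We call the noise \emph{fresh} if this holds anew each time a question is asked. Our first result is that fresh noise requires no new hypothesis. We write $\log^{(m)}$ for the $m$-fold iterated logarithm.

\begin{theorem}[Informal Theorem \ref{thm:fresh}]\label{thm:intro-fresh}
For every $m\ge1$, a class with an LCS of size $k$ can be learned under fresh Massart noise with
\[
O_k\left(\frac{1}{\lambda^2}\left(\log\frac1\eps\cdot\log^{(m)}\frac1\eps+\log\frac1\delta\right)\right)
\]
expected queries, $O_k(m)$ memory, and $\tilde O_k(1/\eps+1/\lambda^2)$ unlabeled points.
\end{theorem}

Any constant $m$ gives bounded memory. The choice $m=\log^*(1/\eps)$ gives $O_k(\lambda^{-2}\log(1/(\eps\delta)))$ queries. For $\lambda\le1/4$ this matches the lower bound for noisy binary search \cite{kk,guxu}, which applies to thresholds even when memory is unlimited.

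Persistent noise is the more realistic model, and is the main subject of the paper. Since the learner cannot ask about a stored point $x$ twice, it looks in the stream for a \emph{twin} of $x$: a new point on which the true answer is very likely the same. It must do this without knowing the target or the distribution, and without using queries. We show that this is possible under a mild condition.

\begin{definition}[Informal Definition \ref{def:slice}]
A query set has \emph{slice dimension} at most $\sigma$ if, once all but one of the points in a query are fixed, the answer as a function of the remaining point lies in a class of VC dimension at most $\sigma$.
\end{definition}

Twins are produced by Algorithm \ref{alg:twin}. For a family of sets $\cF$ and a short tuple $w$ of points, fix one member of $\cF$ for each pattern that $\cF$ induces on $w$. We say that $w$ \emph{splits} $x$ and $y$ if one of these representatives contains exactly one of $x$ and $y$.

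\medskip
\begin{algorithm}[H]
\textbf{Input:} A point $x$, a family of sets $\cF$, and sample access to a distribution $P$.\\
\textbf{Parameters:} Tuple length $g$, number of trials $p$, and precision $K$.
\begin{enumerate}
\item Draw a candidate $y\sim P$ and set $i=0$.
\item While $i<p$, toss a coin that shows heads with probability $1/(K+1)$.
\begin{enumerate}
\item On heads, increase $i$ by one.
\item On tails, draw $w\sim P^g$. If $w$ splits $x$ and $y$, forget $w$ and $y$ and return to step 1.\\ Otherwise forget $w$ and continue.
\end{enumerate}
\item Output $y$.
\end{enumerate}
\caption{Sampling a Twin in Bounded Memory}\label{alg:twin}
\end{algorithm}
\medskip

The parameters $g$ and $p$ depend only on the VC dimension of $\cF$. Higher accuracy changes the bias of the coin and costs no memory. Combining twins with Theorem \ref{thm:intro-fresh} gives our main result.

\begin{theorem}[Informal Theorem \ref{thm:persistent}]\label{thm:intro-persistent}
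A class with an LCS of size $k$ and finite slice dimension $\sigma$ can be learned under persistent Massart noise with the same number of queries as in Theorem \ref{thm:intro-fresh}. The learner uses $O_{k,\sigma,m}(1)$ memory and
\[
\frac1\eps\cdot\mathrm{poly}\left(\log\frac1\eps,\frac1\lambda,\frac1\delta\right)
\]
unlabeled points, where the polynomial depends only on the class and its queries.
\end{theorem}

The extra hypothesis cannot be dropped. In Proposition \ref{prop:lower} we give a class with an LCS of size $2$ that cannot be reliably learned under persistent noise from any bounded number of samples, whatever the memory. On the other hand, the hypothesis holds for all three examples of HKLM. In particular we settle the case singled out in their question.

\begin{corollary}[Informal Corollary \ref{cor:half}]
Under persistent Massart noise on labels and comparisons, halfspaces in $\R^2$ can be learned over every distribution with $O(m)$ stored points, $O_m(1)$ bits, and $O(\lambda^{-2}(\log(1/\eps)\log^{(m)}(1/\eps)+\log(1/\delta)))$ expected queries.
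\end{corollary}

Noise does cost us something. In constant memory we lose an iterated logarithm in queries. Under persistent noise, the number of unlabeled points is polynomial in $1/\delta$, with a degree that grows with $\sigma$. We return to both points at the end of the paper.

Section \ref{sec:prelim} sets up the model and reviews earlier work. Section \ref{sec:fresh} treats fresh noise, and Section \ref{sec:persistent} treats persistent noise. Section \ref{sec:examples} gives the three applications, and Section \ref{sec:further} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
We write $\log x=\max\{1,\log_2x\}$, and assume $\eps,\delta,\lambda\in(0,1/2]$. As usual, all sets and maps that arise are assumed measurable.

\subsection{Almost Reliable and Probably Useful Learning}
Let $X$ be an instance space and $H$ a class of hypotheses, each of which labels $X$ by $\{0,1\}$. The learner draws independent unlabeled points from an unknown distribution $D$ and asks questions about an unknown target $h\in H$. A reliable learner in the sense of Rivest and Sloan \cite{rs} may abstain but never errs. Under noise every reply could be wrong, so we use the relaxation introduced in \cite{mahajan}.

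\begin{definition}[ARPU-Learning]
A learner is \emph{almost reliable and probably useful} (ARPU) with parameters $\eps,\delta$ if, for every $D$, every $h\in H$, and every admissible noise, with probability at least $1-\delta$ its output $\hat h:X\to\{0,1,\bot\}$ satisfies both:
\begin{enumerate}
\item $\hat h(x)\in\{h(x),\bot\}$ for all $x\in X$;
\item $\Pr_{x\sim D}[\hat h(x)=\bot]\le\eps$.
\end{enumerate}
\end{definition}

\subsection{Enriched Queries and Noise}
A query set consists of $\ell$ oracles, one of which is the label oracle. Each takes at most $t$ points and has answers in $[r]$. A \emph{query} is an oracle together with its arguments, and the target determines a \emph{true answer} to every query. Two hypotheses may have the same labels and differ on other queries. HKLM allow a query to have several valid responses. In that case we regard a choice of one valid response per query, fixed in advance, as part of the hypothesis. This does not affect the existence of an LCS.

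For a finite set $S$, let $q_h(S)$ be the list of true answers to all queries on $S$. Let $b(n)\le\ell n^t$ be a number of adaptive noiseless queries that suffices to determine $q_h(S)$ whenever $|S|\le n$.

\begin{definition}[Massart Noise]
The noise is \emph{fresh} with margin $\lambda$ if each reply, conditioned on everything that precedes it, is the true answer with probability at least $1/2+\lambda$. It is \emph{persistent} with margin $\lambda$ if this holds the first time a query is asked, while every repetition returns the first reply. Wrong replies are arbitrary.
\end{definition}

The learner knows $\lambda$, and its new draws and coin tosses are independent of the past. Random classification noise \cite{al} is the special case in which binary answers are flipped independently at a common rate. In the persistent model, two draws of the same point count as different arguments. This changes nothing for continuous distributions, which are the setting of \cite{mahajan}, and without it even a point mass could not be learned.

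\subsection{Inference and Lossless Compression}
An \emph{inference rule} $R$ assigns to $q_h(S)$ a set $I_R(q_h(S))\supseteq S$, on which all hypotheses consistent with $q_h(S)$ have the same labels. We require rules to be monotone: enlarging $S$ cannot shrink $I_R(q_h(S))$. The proof of HKLM uses the same property, and all their rules have it.

\begin{definition}[Lossless Compression \cite{hklm}]
A class has an LCS of size $k\ge1$ with respect to its query set and the rule $R$ if, for every $h\in H$ and every finite $S$ on which $h$ is constant, one can determine from $q_h(S)$ a set $W\subseteq S$ with $|W|\le k$ and $I_R(q_h(W))=I_R(q_h(S))$.
\end{definition}

It is convenient to handle both labels together. Fix the target, let $S^0$ and $S^1$ be the points of $S$ with each label, and put
\[
J(S)=I_R(q_h(S^0))\cup I_R(q_h(S^1)),\qquad u(S)=D(X\setminus J(S)).
\]
Then $J$ is monotone and $S\subseteq J(S)$. Compressing $S^0$ and $S^1$ separately gives a set $W\subseteq S$ with $|W|\le2k$ and $J(W)=J(S)$, which we call the \emph{compression} of $S$. From now on $b=b(10k)$.

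\subsection{Bounded Memory}
We use the model of HKLM. The learner keeps points on a query tape and bits on a work tape, and may query only points that it currently holds. Its memory is the largest total number of points and bits on the tapes, and its output is determined by their final contents. Its next action may depend, non-uniformly, on the tapes and on two counters that it cannot overwrite: the number of points drawn and the number of queries made so far. As in \cite{hklm}, there is no charge for these counters or for evaluating a fixed function of the tapes. In Section \ref{sec:persistent} the learner also tosses a coin whose bias depends on the parameters.

Our learners perform a bounded number of elementary operations for each point drawn. These are inference tests, compressions, steps of the procedure defining $b$, and the split test of Algorithm \ref{alg:twin}, each on a bounded number of points. Our bounds on draws therefore bound the running time, up to the cost of these operations.

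\subsection{Related Work}
\subsubsection{Learning with Little Memory}
Learners that store a bounded number of examples go back to Haussler \cite{haussler}, Floyd \cite{floyd}, and Ameur et al.\ \cite{ameur}. KLMZ raised the question for active learning with enriched queries, and HKLM is the work closest to ours. Our basic step of sampling uninferred points and compressing is theirs, and we analyze it by the symmetrization argument of KLMZ. We also borrow two devices from their treatment of decision trees: padding the counters, and testing coverage with a single bit.

Optimal algorithms for noisy binary search backtrack along a search path or maintain weights on the candidates \cite{frpu,kk}. A learner that has forgotten its earlier points can do neither. We use a short stack of checkpoints in their place. Hierarchies with $\log^*$ levels of increasing confidence were used by Assadi and Wang \cite{aw} to find the most biased coin in a stream, and Section \ref{sec:fresh} adapts that idea to compression.

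\subsubsection{Active Learning with Noise}
Xu et al.\ \cite{xu} studied learning from noisy labels and comparisons. Hopkins, Kane, Lovett, and Mahajan \cite{mahajan} gave an ARPU learner under persistent Massart noise for classes of inference dimension $k$ with respect to comparisons. It makes $\tilde O(k\lambda^{-10}\log(1/\eps)\log^3(1/\delta))$ queries, where the tilde hides lower order logarithms, and the exponent of its running time grows with $1/\lambda$. That learner stores a pool. It does not need lossless compression, and its sample complexity has a better dependence on $\delta$ than ours. For halfspaces in the plane, our query bound is smaller even if memory is ignored.

Reducing noisy active learning to the noiseless case by repetition is due to K\"a\"ari\"ainen \cite{kaariainen}. Hanneke and Yang \cite{hy} replaced repetition by label queries on other points in the same cell of a fine partition built from unlabeled data. Thus the idea of asking about a substitute point is theirs, and the existence of good substitutes is related to spanning paths of low crossing number \cite{cw}. What is new here is a way to sample substitutes without storing a partition, and to use them for queries on several adaptively chosen points.

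\section{Lossless Compression under Fresh Noise}\label{sec:fresh}
Throughout this section the class has an LCS of size $k$ and the noise is fresh. The learner's knowledge is held in \emph{records}. A record is a pair $C=(W,q)$, where $|W|\le2k$ and $q$ is a list of purported answers on $W$. It is \emph{correct} if $q=q_h(W)$. Applying the inference rule to the points of each purported label gives a partial classifier, and $U(C)$ denotes the set on which it abstains. A correct record makes no errors and has $U(C)=X\setminus J(W)$. We write $u(C)=u(W)$, and use $C$ for its set of points when taking unions.

Noise can produce answers that fit no hypothesis. On such inputs, subroutines are stopped at their usual resource bounds and may return anything of the right format.

There are two basic operations.
\begin{itemize}
\item $\Batch(C)$ draws $\lceil16k/\eps\rceil$ points and keeps the first $8k$ that lie in $U(C)$, or all such points if there are fewer.
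\item $\Merge(S,v)$, for $|S|\le10k$ and $v\ge1$, runs the $b$-query procedure for determining $q_h(S)$. Each query is answered by a \emph{vote} among $\lceil(v+\log b)/\lambda^2\rceil$ replies, which returns their strict majority whenever there is one. The output is the record formed by the compression of $S$ and its answers. We call $v$ the \emph{weight} of the merge.
\end{itemize}
A merge is \emph{clean} if all its votes return true answers. By Hoeffding's inequality, a vote is wrong with probability at most $e^{-2(v+\log b)}\le2^{-v}/b$. Hence, whatever happened earlier, a merge is clean with probability at least $1-2^{-v}$. A clean merge returns a correct record $C$ with $J(C)=J(S)$. A merge uses $O(v\lambda^{-2}b\log b)$ replies, so our goal is to keep the total weight small.

\begin{lemma}\label{lem:batch}
If $C$ is correct and $u(C)>\eps$, then $S=\Batch(C)$ satisfies $u(C\cup S)\le u(C)/2$ with probability at least $1/4$.
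\end{lemma}
\begin{proof}
The number of draws in $U(C)$ is binomial with mean at least $16k$. By Chebyshev's inequality it is at least $8k$ with probability at least $3/4$. Given this event, $S$ consists of $8k$ independent points from the conditional distribution $P=D|_{U(C)}$.

Among any $8k+1$ points, each one outside their compression lies in $J$ of the others. By symmetry, $\E[P(X\setminus J(S))]\le2k/(8k+1)<1/4$. Hence $P(X\setminus J(S))\le1/2$ with probability at least $1/2$. Finally, monotonicity gives $u(C\cup S)\le u(C)\,P(X\setminus J(S))$.
\end{proof}

Performing $n$ such halvings safely calls for merges of weight about $\log n$. To reduce this cost we keep a trusted record and let a cheaper, less careful procedure work on a copy of it. We then merge the \emph{points} that it returns into the trusted record, asking all questions again. If the cheap procedure has failed, we lose only the time spent on it.

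Formally, for integers $n\ge2$ and $j\ge1$, the procedure $\Improve(C,n,j)$ updates $C$ as follows and returns the result.
\begin{enumerate}
\item If $j=1$ or $n<2^{20}$, repeat $16n$ times:
\[
C\leftarrow\Merge\big(C\cup\Batch(C),\ \lceil\log(32n^2)\rceil\big).
\]
\item Otherwise put $L=\lceil\log n\rceil$, $f=\lceil n/L^3\rceil$, and $N=\lceil n/L^2\rceil+f$. Repeat $N$ times:
\[
C\leftarrow\Merge\big(C\cup\Improve(C,L^2,j-1),\ 2L+1\big).
\]
\end{enumerate}

\begin{lemma}\label{lem:improve}
If $C$ is correct, then with probability at least $1-1/n$ the call $\Improve(C,n,j)$ returns a correct record $C'$ with $u(C')\le\max\{\eps,2^{-n}u(C)\}$. On every input it uses $O(n)$ batches and total weight $O(n\log^{(j)}n)$, with absolute implied constants.
\end{lemma}
\begin{proof}
We prove the first claim by induction on $j$. In both cases the merges displayed above are all clean with probability at least $1-1/(2n)$; in case 2 this uses $N\le n$. When they are, $C$ stays correct and $u(C)$ never increases.

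In case 1, call a round good if it starts with $C$ incorrect, or with $u(C)\le\eps$, or if its batch has the property in Lemma \ref{lem:batch}. Given the past, each round is good with probability at least $1/4$. By a Chernoff bound, fewer than $n$ of the $16n$ rounds are good with probability at most $e^{-9n/8}\le1/(2n)$. Clean merges and $n$ good rounds give the conclusion.

In case 2 we have $L\ge20$ and $n>2^{L-1}\ge2L^4$. Consequently
\begin{equation}\label{eq:N}
f\ge2L,\qquad N\le\left(1+\frac2L\right)\frac{n}{L^2},\qquad \frac Nf\le2L.
\end{equation}
Say that a recursive call fails if its input is correct and its output violates the first claim. By induction this has conditional probability at most $L^{-2}$. The probability of at least $f$ failures is therefore at most
\[
\binom NfL^{-2f}\le\left(\frac{eN}{fL^2}\right)^f\le\left(\frac{2e}{L}\right)^f\le2^{-2L}\le\frac1{2n}.
\]
If the merges are clean and fewer than $f$ calls fail, then at least $n/L^2$ rounds bring $u(C)$ down to at most $\max\{\eps,2^{-L^2}u(C)\}$. This proves the first claim.

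Let $n\,\omega(n,j)$ be the total weight, and note that $\omega\ge1$. In case 1, $\omega(n,j)=O(\log n)$. In case 2, \eqref{eq:N} gives
\[
\omega(n,j)\le\left(1+\frac2L\right)\left(\omega(L^2,j-1)+\frac3L\right)\le e^{5/L}\,\omega(L^2,j-1).
\]
The successive values of $L$ down the recursion are $L_1=\lceil\log n\rceil$ and $L_{i+1}=\lceil2\log L_i\rceil$. While case 2 applies, $L_i\ge20$ and $L_{i+1}\le L_i/2$. The factors $e^{5/L_i}$ thus have product at most $e^{1/2}$. Also $L_i\le10\log^{(i)}n$ by induction, because $2\log(10y)+1\le10\log y$ for $y\ge1$. The recursion ends either with an argument below $2^{20}$ or at depth $j$, where the logarithm of the argument is at most $L_j$. In both events $\omega(n,j)=O(\log^{(j)}n)$. In the same way, the number of batches is at most $16n\prod_i(1+2/L_i)=O(n)$.
\end{proof}

Loop indices and vote tallies are unbounded, so they cannot be written on the work tape. The next lemma shows that the two counters of the model are enough. Say that an algorithm has a \emph{fixed schedule} if, until it halts, it performs a predetermined sequence of draws and of votes of predetermined lengths. Padding each merge to exactly $b$ votes gives $\Improve$ a fixed schedule.

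\begin{lemma}\label{lem:counter}
An algorithm with a fixed schedule can track its position and conduct its votes using $O(\log r)$ work bits and one extra point. Each reply used in a vote costs four queries and two extra draws, on average over that vote.
\end{lemma}
\begin{proof}
We use the majority algorithm of Boyer and Moore \cite{bm}, which holds a candidate answer and a tally $\tau$, initially zero. If $\tau=0$, the next reply becomes the candidate and $\tau$ becomes $1$. Otherwise $\tau$ rises by one if the reply equals the candidate, and falls by one if it does not. A strict majority, if there is one, is the final candidate.

A vote of length $n$ is carried out in $2n$ \emph{ticks}, each of which begins by drawing a spare point. Each of the first $n$ ticks obtains and processes one reply. Each of the last $n$ lowers $\tau$ by one if it is positive, so the vote ends with $\tau=0$. By asking for the label of the spare point and ignoring the reply, we arrange that a tick makes exactly $1$, $2$, or $3$ queries according to whether $\tau$ falls, stays, or rises. Thus at the start of every tick,
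\[
\text{query counter}=2\cdot(\text{number of completed ticks})+\tau.
\]
As the schedule is fixed, the sample counter determines the position in it, including the number of completed ticks. The two counters therefore determine $\tau$. Only the candidate and the progress within a tick need to be stored.
\end{proof}

\begin{theorem}[Fresh Noise]\label{thm:fresh}
Let $(X,H)$ have an LCS of size $k$, and let $m\ge1$. Under fresh Massart noise with margin $\lambda$ there are two ARPU learners, each storing $O(mk)$ points and $O(m(k+b\log r))$ bits, with the following guarantees.
\begin{enumerate}
\item The first always makes at most
\[
q_1=O\left(\frac{b\log b}{\lambda^2}\left(\log\frac1\eps\cdot\log^{(m)}\frac1\eps+\log^2\frac1\delta\right)\right)
\]
queries, and draws $O(k\eps^{-1}\log(1/(\eps\delta))+q_1)$ points.
\item The second makes at most
\[
q_2=O\left(\frac{b\log b}{\lambda^2}\left(\log\frac1\eps\cdot\log^{(m)}\frac1\eps+\log\frac1\delta\right)\right)
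\]
queries in expectation. It always makes $O(q_2\log(1/\delta))$ queries, and draws $O(k\eps^{-1}\log^3(1/(\eps\delta))+q_2\log(1/\delta))$ points.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
For the first learner, put $T=\lceil\log(1/\eps)\rceil$, $A=\lceil\log(2/\delta)\rceil$, and $n=\max\{16,\lceil T/A\rceil\}$. Start with the empty record, repeat
\[
C\leftarrow\Merge\big(C\cup\Improve(C,n,m),\ \lceil\log(4A/\delta)\rceil\big)
\]
$2A$ times, and output the classifier of $C$. These merges are all clean with probability at least $1-\delta/2$. At least $A$ of the calls fail with probability at most $\binom{2A}{A}16^{-A}\le\delta/2$. Outside these events $C$ is correct and $u(C)\le\max\{\eps,2^{-nA}\}=\eps$. By Lemma \ref{lem:improve}, the total weight is $O(T\log^{(m)}T+\log^2(1/\delta))$ and there are $O(T+A)$ batches.

For the second learner, put $A=\lceil\log(4/\delta)\rceil$, $F=\lceil\eps^{-1}\ln(4A/\delta)\rceil$, $\eps'=1/(8F)$, and $n=\max\{8,\lceil\log(1/\eps')\rceil\}$. An \emph{attempt} runs $\Improve(\varnothing,n,m)$ with $\eps'$ in place of $\eps$, and applies a merge of weight $\lceil\log(4A/\delta)\rceil$ to the resulting points. Call the new record $C$. The attempt then draws $F$ points, and outputs the classifier of $C$ if none lies in $U(C)$. After $A$ attempts without output, the learner abstains everywhere.

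An attempt produces output with probability at least $1-1/n-\delta/(4A)-F\eps'\ge1/2$. So the expected number of attempts is at most $2$, and all $A$ are unsuccessful with probability at most $\delta/4$. The probability that some attempt's last merge is not clean is at most $\delta/4$. The probability that some correct record with $u(C)>\eps$ passes its test is at most $A(1-\eps)^F\le\delta/4$. Hence the learner is ARPU.

An attempt has weight $O(n\log^{(m)}n+\log(1/\delta))$, where $n=O(\log(1/\eps)+\log\log(1/\delta))$. If $\log\log(1/\delta)\le\log(1/\eps)$, the first term is $O(\log(1/\eps)\log^{(m)}(1/\eps))$. Otherwise it is $O(n^2)=O(\log(1/\delta))$. The batches of an attempt draw $O(nk/\eps')$ points. This gives the stated bounds.

Both learners have fixed schedules, so Lemma \ref{lem:counter} applies. They hold one record for each level of recursion, together with one batch and the answers of the current merge. The answers in a record can be stored as the outcome of the $b$-query procedure on its points, in $O(b\log r)$ bits.
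\end{proof}

\section{Lossless Compression under Persistent Noise}\label{sec:persistent}
We now simulate fresh noise using persistent noise. We first analyze Algorithm \ref{alg:twin}, then apply it to the queries of Theorem \ref{thm:fresh}, and finally show that lossless compression alone is not enough.

\subsection{Sampling Twins}
Let $\cF$ be a family of subsets of $X$ with VC dimension at most $\sigma$, where $\sigma\ge1$. We use two classical facts.
\begin{itemize}
\item[(F1)] There is an integer $g=O(\sigma)$ with the following property \cite{behw}. For every $A\in\cF$ and every distribution $\mu$, with probability at least $1/2$ over $w\sim\mu^g$, every $A'\in\cF$ that agrees with $A$ on $w$ has $\mu(A\triangle A')\le1/4$.
\item[(F2)] The dual VC dimension of $\cF$ is less than $2^{\sigma+1}$ \cite{assouad}. Put $p=2^{\sigma+2}$. By the Sauer--Shelah lemma, any $n$ members of $\cF$ divide $X$ into at most $(n+1)^{p/2}$ nonempty cells.
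\end{itemize}

\begin{theorem}[Twins]\label{thm:twin}
There is a constant $c=c(\sigma)$ such that for every $\beta\in(0,1/2]$ there is an integer $K=K(\sigma,\beta)$ for which Algorithm \ref{alg:twin}, with $g$ and $p$ as above, has the following properties for every distribution $P$.
\begin{enumerate}
\item It stores $g+2$ points and $O(\sigma)$ bits, and makes no queries.
\item On every input $x$, it draws at most $\beta^{-c}$ points in expectation.
\item If $x\sim P$ and $x'$ is the output, then $\Pr[\mathbf 1_A(x)\ne\mathbf 1_A(x')]\le\beta$ for every $A\in\cF$.
\end{enumerate}
\end{theorem}

The idea is that $x$ and $x'$ are rarely split by a random tuple. If $A$ often separated them, then a tuple drawn from the separated pairs would learn $A$ well enough to split them. To turn this into a contradiction, such tuples must not be too rare under $P$. In other words, the algorithm must not send many inputs to one tiny set. The random number of tests in step 2 is chosen to ensure this.

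\begin{proof}
The first property is immediate. For the others, define
\[
\rho(x,y)=\Pr_{w\sim P^g}[w\text{ splits }x\text{ and }y].
\]
This is a pseudometric bounded by $1$, since a tuple that splits $x$ and $z$ must split $x$ and $y$, or $y$ and $z$.

\smallskip\noindent\emph{The law of the output.}
The probability $\pi$ that a candidate $y$ survives until the next head satisfies $\pi=\frac1{K+1}+\frac K{K+1}(1-\rho(x,y))\pi$, so $\pi=1/(1+K\rho(x,y))$. Put
\[
\kappa(x,y)=(1+K\rho(x,y))^{-p},\qquad Z(x)=\int\kappa(x,y)\,dP(y).
\]
Then $y$ is accepted with probability $\kappa(x,y)$, and given $x$ the output has density $\kappa(x,\cdot)/Z(x)$ with respect to $P$. Each candidate costs at most $1+pKg$ draws in expectation, and $Z(x)\ge(1+K)^{-p}$. By Wald's identity the expected number of draws is at most
\begin{equation}\label{eq:draws}
(1+K)^p(1+pKg).
\end{equation}

\smallskip\noindent\emph{The output is close to the input.}
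For the analysis only, draw $pK$ independent tuples. Each has at most $2^g$ representatives, so by (F2) all the representatives together divide $X$ into at most $\Pi=(pK2^g+1)^{p/2}$ cells. Write $\Gamma(x)$ for the cell of $x$. Then
\[
\Pr[y\in\Gamma(x)]=(1-\rho(x,y))^{pK}\le e^{-pK\rho(x,y)}\le\kappa(x,y),
\]
and so $Z(x)\ge\E[P(\Gamma(x))]$. Jensen's inequality gives
\[
\int\frac{dP(x)}{Z(x)}\le\E\int\frac{dP(x)}{P(\Gamma(x))}\le\Pi,
\]
since every cell of positive mass contributes $1$ to the inner integral. From the density of the output,
\[
\E\big[(1+K\rho(x,x'))^p\big]=\int\frac{dP(x)}{Z(x)}\le\Pi.
\]
A second use of Jensen's inequality gives $1+K\,\E[\rho(x,x')]\le(pK2^g+1)^{1/2}$, and therefore
\begin{equation}\label{eq:close}
\E[\rho(x,x')]\le(p2^g/K)^{1/2}.
\end{equation}

\smallskip\noindent\emph{The output is spread out.}
When $x\sim P$, the density of $x'$ at $y$ is $\varphi(y)=\int\kappa(x,y)Z(x)^{-1}\,dP(x)$. Fix $y$, and partition $X$ into the shells
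\[
Y_i=\{x:2^i\le1+K\rho(x,y)<2^{i+1}\},\qquad 0\le i\le\log(1+K).
\]
For $x,z\in Y_i$, the triangle inequality gives $1+K\rho(x,z)<2^{i+2}\le4(1+K\rho(x,y))$. Thus $\kappa(x,z)\ge4^{-p}\kappa(x,y)$, and integrating over $z\in Y_i$ yields $Z(x)\ge4^{-p}\kappa(x,y)P(Y_i)$. Each shell therefore contributes at most $4^p$ to $\varphi(y)$, and
\begin{equation}\label{eq:spread}
\varphi(y)\le\Phi:=4^p(1+\log(1+K)).
\end{equation}

\smallskip\noindent\emph{No set separates the pair often.}
Fix $A\in\cF$, and let $\eta=\Pr[\mathbf 1_A(x)\ne\mathbf 1_A(x')]$. We may assume $\eta>0$. Let $\nu$ be the law of $(x,x')$ conditioned on this event, and let $\mu$ be the average of its two marginals. By \eqref{eq:spread}, $\mu$ has density at most $\Phi/\eta$ with respect to $P$. Hence for all $y,z$,
\[
\rho(y,z)\ge(\eta/\Phi)^g\Pr_{w\sim\mu^g}[w\text{ splits }y\text{ and }z].
\]
By (F1), with probability at least $1/2$ over $w\sim\mu^g$, the representative $A'$ that agrees with $A$ on $w$ has $\mu(A\triangle A')\le1/4$. For such $w$, a pair drawn from $\nu$ has neither point in $A\triangle A'$ with probability at least $1/2$. In that case $A'$ separates the pair, so $w$ splits it. It follows that
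\[
\E[\rho(x,x')]\ge\eta\,\E_\nu[\rho]\ge\frac\eta4\left(\frac\eta\Phi\right)^g.
\]
Comparing this with \eqref{eq:close} gives
\[
\eta^{g+1}\le4\Phi^g(p2^g/K)^{1/2}\le C_\sigma K^{-1/4},
\]
where $C_\sigma$ depends only on $\sigma$, because $\Phi$ is logarithmic in $K$. Taking $K=\lceil C_\sigma^4\beta^{-4(g+1)}\rceil$ gives $\eta\le\beta$. Since $\beta\le1/2$, the quantity \eqref{eq:draws} is then at most $\beta^{-c}$ for a suitable $c(\sigma)$.
\end{proof}

\subsection{From Fresh Noise to Persistent Noise}
\begin{definition}[Slice Dimension]\label{def:slice}
A \emph{slice} is obtained from an oracle by placing one variable $x$ in a nonempty set of argument positions, and fixed points of $X$ in the others. For $h\in H$, let $f_h(x)\in[r]$ be the true answer to the resulting query. The \emph{family of the slice} is $\{f_h^{-1}(a):h\in H,\ a\in[r]\}$. The \emph{slice dimension} is the supremum of the VC dimensions of these families over all slices.
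\end{definition}

Theorem \ref{thm:twin} concerns a random input, whereas the points that our learner queries have survived many compressions and depend on each other. Two observations deal with this. First, the youngest point of a query was drawn from a distribution that was fixed once the older points were known, and a single record describes that distribution. Second, only polylogarithmically many points are ever kept by a batch, so we can afford a union bound over every query that could be formed from them.

\begin{theorem}[Persistent Noise]\label{thm:persistent}
Let $(X,H)$ have an LCS of size $k$ and slice dimension at most $\sigma$, where $1\le\sigma<\infty$, and let $m\ge1$. Under persistent Massart noise with margin $\lambda$, there are ARPU learners attaining each of the two query bounds of Theorem \ref{thm:fresh}. They store $O(mk^2+\sigma)$ points, and a number of bits that depends only on $m,k,\sigma$, and the query set. They draw at most
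\[
\frac1\eps\left(\frac{\log(1/\eps)}{\lambda\delta}\right)^{c'}
\]
points, where $c'$ depends only on $k,\sigma,\ell,t$, and $r$.
\end{theorem}
\begin{proof}
Let $\mathcal A$ be either learner of Theorem \ref{thm:fresh}, with parameters $\eps$, $\delta/2$, and $\lambda/2$. Let $N$ be the total number of draws inside the batches of its schedule. Each batch has $8k$ \emph{slots}, which are filled in order by the points that it keeps. Let $G$ be the total number of slots. With $c$ as in Theorem \ref{thm:twin}, set
\[
\alpha=\frac{\delta}{4N},\qquad\beta=\frac{\delta\lambda}{16r\ell G^t},\qquad\Lambda=\left\lceil\frac{4\beta^{-c}}{\alpha\lambda}\right\rceil.
\]

\smallskip\noindent\emph{The simulation.}
We run $\mathcal A$ and remember the order in which its stored points arrived. When $\Batch(C)$ keeps a point, we attach a copy of $C$ to that point as its \emph{tag}. The points inside a tag carry no tags of their own, and a tag is deleted together with its point.

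Suppose that a vote needs a reply to some query. Let $x$ be the youngest point in the query, and let $C$ be its tag. Treating $x$ as the variable defines a slice. We run Algorithm \ref{alg:twin} on $x$ with accuracy $\beta$, the family of this slice, and $P=D|_{U(C)}$, which we sample by rejection. We then ask the query with the output $x'$ in place of $x$, pass the reply to $\mathcal A$, and forget $x'$. Every reply uses a new run of the sampler.

Each run is allotted exactly $\Lambda$ draws from $D$. If it ends early, the remaining draws are discarded. If it does not end, we query the spare point of Lemma \ref{lem:counter} and pass on an arbitrary reply. The schedule is therefore still fixed, and that lemma still applies.

\smallskip\noindent\emph{Bad queries are unlikely to exist.}
Consider any query whose arguments come from filled slots, whether or not it is ever asked. Let $x$, $C$, $P$, and $f_h$ be its youngest point, tag, distribution, and slice function. Call the query \emph{bad} if $D(U(C))<\alpha$, or if
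\begin{equation}\label{eq:bad}
\Pr[f_h(x')\ne f_h(x)]>\lambda/4.
\end{equation}
Here $x$ is fixed, and the probability is over a run of the sampler with no limit on draws.

A draw made while $D(U(C))<\alpha$ is kept with probability less than $\alpha$. So the probability that any kept point has such a tag is at most $N\alpha=\delta/4$.

For \eqref{eq:bad}, fix an oracle and a tuple of slots. There are at most $\ell G^t$ choices. Condition on the history up to the moment when the batch begins looking for a point to fill the latest of these slots. This fixes the older points, and hence the slice, as well as $P$. Conditioned further on the slot being filled, its point $x$ has law $P$. Applying Theorem \ref{thm:twin} to the $r$ sets $f_h^{-1}(a)$ shows that the left side of \eqref{eq:bad} has mean at most $r\beta$. By Markov's inequality, \eqref{eq:bad} holds with probability at most $4r\beta/\lambda=\delta/(4\ell G^t)$. Altogether, a bad query ever exists with probability at most $\delta/2$.

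\smallskip\noindent\emph{Other queries receive fresh noise.}
Condition on any history, and suppose that $\mathcal A$ now asks a query that is not bad. The sampler needs at most $\beta^{-c}/\alpha$ draws from $D$ in expectation, so it runs out of draws with probability at most $\lambda/4$. With probability at least $1-\lambda/2$ it therefore returns a point $x'$ with $f_h(x')=f_h(x)$. The draw $x'$ has not appeared in any earlier query, so the noise guarantee applies. The reply passed to $\mathcal A$ is thus correct with probability at least
\[
(1-\lambda/2)(1/2+\lambda)\ge1/2+\lambda/2.
\]

Now consider a hybrid process that is identical to the simulation, except that $\mathcal A$ is given the true answer to every bad query. In the hybrid, $\mathcal A$ faces fresh noise with margin $\lambda/2$, so it fails with probability at most $\delta/2$. The two processes can be coupled to agree unless a bad query comes into existence. Hence the simulation fails with probability at most $\delta$.

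\smallskip\noindent\emph{Resources.}
The simulation makes one query for each query of $\mathcal A$, so worst-case query bounds are preserved. For the second learner, the expected number of queries exceeds that of the hybrid by at most $(\delta/2)\cdot O(q_2\log(1/\delta))=O(q_2)$.

The memory consists of that of $\mathcal A$, the arrival order, $O(mk)$ tags of at most $2k$ points each, and one copy of the sampler. Finally, $G=O(k\log^2(1/(\eps\delta)))$ and $N=O(k\eps^{-1}\log^3(1/(\eps\delta)))$. Thus $\Lambda$ is $1/\eps$ times a polynomial in $\log(1/\eps)$, $1/\lambda$, and $1/\delta$. We add at most $\Lambda$ draws for each query, which gives the stated bound.
\end{proof}

The proof relies only on replies to queries that contain a previously unused draw. In particular, it needs no independence between the comparisons of $(x,y)$ and of $(y,x)$, or between different questions about the same point.

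\subsection{Lossless Compression Alone Is Not Enough}
Without a bound on the slice dimension, useful information can be stored in a form that persistent noise erases completely.

\begin{proposition}\label{prop:lower}
There is a class with an LCS of size $2$, with respect to labels and two further one-point oracles, that has the following property. Under persistent Massart noise with margin $1/6$, no learner that draws a bounded number of points is ARPU with $\eps=1/2$ and $\delta=1/3$, regardless of its memory and its number of queries.
\end{proposition}
\begin{proof}
Let $X=\mathbb N$. A hypothesis consists of a point $\theta$ and a permutation $\pi_x$ of $\{1,2,3\}$ for every $x$. Only $\theta$ has label $1$. The two further oracles have true answers
\[
(a_1(x),a_2(x))=\begin{cases}(\pi_x(1),\pi_x(2))&\text{if }x<\theta,\\(\pi_x(1),\pi_x(1))&\text{if }x\ge\theta.\end{cases}
\]
The inference rule labels the sample itself and makes two kinds of deduction. If $a_1(x)\ne a_2(x)$, all $y\le x$ have label $0$. If $a_1(x)=a_2(x)$ and $x$ has label $0$, all $y\ge x$ have label $0$. This rule is sound and monotone. A negative sample is compressed to its largest point of the first kind and its smallest point of the second kind, and a positive sample has only one point. So there is an LCS of size $2$.

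Labels will be noiseless. For each draw $x$, the two other answers are corrupted independently, each with probability $1/3$. A corrupted $a_1(x)$ is reported as $\pi_x(2)$. A corrupted $a_2(x)$ is reported as $\pi_x(1)$ if $x<\theta$, and as $\pi_x(3)$ otherwise. For $x<\theta$ the two replies agree when exactly one is corrupted. For $x\ge\theta$ they agree when neither is. Both events have probability $4/9$. If $\pi_x$ is uniformly random, the pair of replies is moreover uniform among equal pairs when they agree, and uniform among unequal pairs when they do not. Its law is thus the same on both sides of $\theta$.

Suppose that the learner draws at most $n$ points. Let $D$ be uniform on $[M]$, and choose $\theta\in[M]$ and all the permutations independently and uniformly. Except with probability $(n^2+n)/M$, the draws are distinct and avoid $\theta$. In that case all labels are $0$, and the pairs of replies are independent with the law above. The joint law of $\theta$ and the output is therefore within total variation distance $(n^2+n)/M$ of a law under which they are independent and $\theta$ is uniform.

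A fixed output that labels at least half of $[M]$ is free of errors for at most $M/2$ values of $\theta$, when $M\ge2$. Indeed, if it uses the label $1$ then at most one value is possible, and otherwise it must abstain at $\theta$. The average success probability is thus at most $1/2+(n^2+n)/M$, which is below $2/3$ for large $M$. The same then holds for some fixed hypothesis.
\end{proof}

\section{Three Classes with Finite Slice Dimension}\label{sec:examples}
We now apply our theorems to the three compression schemes of HKLM. Fix a constant $m$, and write
\[
q_\star=\frac1{\lambda^2}\left(\log\frac1\eps\cdot\log^{(m)}\frac1\eps+\log\frac1\delta\right).
\]
In each corollary the number of work bits is independent of $\eps$, $\delta$, and $\lambda$, and the number of draws is as in Theorem \ref{thm:fresh} or Theorem \ref{thm:persistent}. For a fixed class below, the representatives in the split test can be chosen semialgebraically. All elementary operations then take constant time in the real RAM model.

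\subsection{Axis-Aligned Rectangles}
For a point outside a rectangle, the odd-one-out oracle names a coordinate that is out of range and says on which side. With this oracle, rectangles in $\R^d$ have an LCS of size $2d$ \cite[Proposition 4.1]{hklm}. Several coordinates may be out of range. For fresh noise the true answer may be any fixed choice among them. For persistent noise we take it to be the first.

\begin{corollary}
Rectangles in $\R^d$ are ARPU-learnable with $O(d\log d\cdot q_\star)$ expected label and odd-one-out queries. The learner stores $O(d)$ points under fresh noise and $O(d^2)$ points under persistent noise.
\end{corollary}
\begin{proof}
Both oracles take one point, so $b=O(d)$. The set of points with a given answer is a product of intervals or the complement of one, so $\sigma=O(d)$. Apply Theorems \ref{thm:fresh} and \ref{thm:persistent}.
\end{proof}

\subsection{Decision Trees}
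The same-leaf oracle says whether two points reach the same leaf of an axis-aligned decision tree. Trees over $\R^d$ with at most $s$ leaves have an LCS of size $2ds$, for the monotone rule that infers the bounding box of the sample points in each leaf \cite[Proposition 4.3]{hklm}.

\begin{corollary}
Decision trees over $\R^d$ with at most $s$ leaves are ARPU-learnable with $O(ds^2\log(ds)\cdot q_\star)$ expected label and same-leaf queries. The learner stores $O(ds)$ points under fresh noise and $O(d^2s^2)$ points under persistent noise.
\end{corollary}
\begin{proof}
It suffices to label each point and compare it with one point from each leaf found so far, so $b=O(ds^2)$. Every set in the family of a slice is a union of leaves, and hence of at most $s$ products of intervals. Such unions have VC dimension $O(ds\log s)$ \cite{behw}. Apply Theorems \ref{thm:fresh} and \ref{thm:persistent}.
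\end{proof}

\subsection{Halfspaces in Two Dimensions}
For a halfspace with normal vector $a$, a comparison of $x$ and $y$ asks whether $\langle a,x\rangle\ge\langle a,y\rangle$. With comparisons, halfspaces in $\R^2$ have an LCS of size $5$ \cite[Proposition 4.6]{hklm}.

\begin{corollary}\label{cor:half}
Halfspaces in $\R^2$ are ARPU-learnable under persistent Massart noise with $O(q_\star)$ expected label and comparison queries, $O(1)$ memory, and time $\eps^{-1}(\log(1/\eps)/(\lambda\delta))^{O(1)}$.
\end{corollary}
\begin{proof}
Here $b=O(1)$. Every set in the family of a slice is an open or closed halfplane, the empty set, or the whole plane. Thus $\sigma\le3$, and Theorem \ref{thm:persistent} applies.
\end{proof}

\section{Further Directions}\label{sec:further}
\subsection{The Remaining Cost of Noise}
We obtain the optimal number of queries with $O_k(\log^*(1/\eps))$ memory under fresh noise, and lose an iterated logarithm with constant memory. We do not know whether this trade-off is necessary. For the most biased coin, Assadi and Wang \cite{aw} were able to pass from $\log^*$ memory to a single stored coin. Their argument protects one fixed winner, whereas our trusted record must keep changing.

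Under persistent noise, our bound on the degree of the sample complexity in $\log(1/\eps)$, $1/\lambda$, and $1/\delta$ grows rapidly with the slice dimension. It would be interesting to find bounded memory learners for rectangles and decision trees that keep our query bound and run in time polynomial in $d$, $s$, $1/\eps$, $1/\lambda$, and $\log(1/\delta)$.

\subsection{Beyond Massart Noise}
Twins help because every query, wherever it lies, is answered correctly more often than not. In the agnostic model an adversary can corrupt a point together with all of its likely twins, and our method does not apply. In the opposite direction, Proposition \ref{prop:lower} uses adversarially chosen wrong answers. We do not know whether lossless compression alone suffices when errors are persistent but uniformly random.

\end{document}
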